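# A Short Proof of the Finite-Direction Bound for SIGReg with Anisotropic Gaussian Targets

Claude

*Autonomous unpublished manuscript*

## Abstract

Sketched Isotropic Gaussian Regularization (SIGReg) compares an embedding distribution with a Gaussian target along finitely many directions. Raza's main theorem bounds the resulting interpolation error for anisotropic targets through two centered spectral moments and the least eigenvalue of the covariance. We derive it from a two-line Sobolev inequality that holds for the exponential of any smooth function. The argument needs neither the exact tangential gradient of the target nor a separate estimate of its Dirichlet energy, and it slightly improves the constant. We also examine the interpolation inequality that the theorem takes as given. We prove it for $K\le4$, and for every dimension $K$ after a random rotation of the directions. For fixed directions and $K\ge5$, a counterexample shows that it cannot be omitted as a hypothesis.

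## 1 Introduction

SIGReg matches one-dimensional projections of learned embeddings to those of $\mathcal N(0,I_K)$ (Balestriero & LeCun, 2025). For a target $\mathcal N(0,\Sigma)$, the projected characteristic function depends on the direction, and its smoothness on the sphere enters the approximation error. Theorem 1 of Raza (n.d.) bounds the frequency-integrated squared $H^2$ norm of this function. Inserting that bound into an interpolation inequality gives a sufficient number of directions.

The original proof expands the norm into a value term, a gradient term and a Laplacian term, and computes each for the Gaussian target. We keep the norm as the single square $\|(1-\Delta)f\|_{L^2}^2$. Once the maximum of $f=e^u$ is factored out, the cross term in this square has nonpositive mean and can be discarded. What remains for a Gaussian target is bounded by the mean squares of two quadratic forms, and one formula evaluates both.

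Sections 3.1 and 3.2 contain the whole proof, in the same setting as the original. Section 3.3 gives a refinement, and Section 4 examines the interpolation inequality that both proofs use.

## 2 Background and related work

### 2.1 Directional distribution matching

Let $K\ge2$. We write $\mathbb E$ for the uniform average over $a\in\mathbb S^{K-1}$, and $\nabla,\Delta$ for the spherical gradient and Laplacian. By Green's identity, the Sobolev norm used by Raza is

$$\|f\|_{H^2}^2=\|f\|_{L^2}^2+2\|\nabla f\|_{L^2}^2+\|\Delta f\|_{L^2}^2=\mathbb E\,|(1-\Delta)f|^2. \tag{1}$$

For a distribution $P$ on $\mathbb R^K$ and the target $Q_\Sigma=\mathcal N(0,\Sigma)$, the directional characteristic functions and their difference are

$$\varphi_t(a)=\int e^{it\,a^\top z}\,dP(z),\qquad T_t(a)=e^{-t^2a^\top\Sigma a/2},\qquad g_t=\varphi_t-T_t.$$

Fix $\rho>0$, let $w(t)=e^{-\rho^2t^2}$, and put

$$B_{2,P}=\int_{\mathbb R}w(t)\|\varphi_t\|_{H^2}^2\,dt,\qquad B_{2,Q}(\Sigma)=\int_{\mathbb R}w(t)\|T_t\|_{H^2}^2\,dt.$$

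### 2.2 Interpolation from finitely many directions

Let $h=M^{-1/(K-1)}$ and fix $\beta\ge1$. Directions $a_1,\dots,a_M$ are *quasi-uniform* if their mutual distances are at least $h/\beta$ and the caps of radius $\beta h$ around them cover the sphere. A *linear interpolation operator* has the form $I_Mf=\sum_m f(a_m)\xi_m$, where the $\xi_m$ are continuous and $\xi_m(a_n)=\delta_{mn}$.

Raza's setting is an interpolant on quasi-uniform directions for which

$$\mathcal E_M(P,Q_\Sigma):=\int_{\mathbb R}w(t)\|g_t-I_Mg_t\|_{L^2}^2\,dt\ \le\ C\,M^{-4/(K-1)}\int_{\mathbb R}w(t)\|g_t\|_{H^2}^2\,dt. \tag{2}$$

This is equation 6 of that paper at Sobolev order two. It supplies the constant $C=C(K,2)$ in the theorem, and it is the only property of $I_M$ that either proof uses.

### 2.3 Earlier arguments

The only earlier proof we know is in Appendix A.1 of Raza's paper. We retain four of its elementary ingredients: the Laplacian of a traceless quadratic form, the spherical fourth-moment formula, the inequality $(x+z)^2\le2x^2+2z^2$, and the bound of $T_t$ by its maximum. The last expression in (1) is the standard Bessel-potential norm (Triebel, 1992). Lemma 2 is an elementary composition estimate of the kind associated with Moser (1966).

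The construction in Section 4 combines known ideas. These are sampling inequalities on the sphere (Mhaskar et al., 2001), least-squares approximation (Gröchenig, 2019; Lu & Wang, 2021), and polynomial interpolation at separated points (Narcowich et al., 2007; Marzo & Pridhnani, 2013). Deterministic recovery results assume smoothness above half the dimension (Krieg & Sonnleitner, 2021). Randomizing the nodes is a known way to remove that restriction (Heinrich, 2008; Cohen & Dolbeault, 2021).

## 3 The finite-direction bound for anisotropic targets

Write $\Sigma_0=\Sigma-I_K$, $S_j=\operatorname{tr}(\Sigma_0^j)$ and $\gamma=\rho^2+\lambda_{\min}(\Sigma)$.

**Theorem 1 (Raza's Finite-Direction Bound).** *For every $\Sigma\succ0$ with $\operatorname{tr}\Sigma=K$,*

$$B_{2,Q}(\Sigma)\le B^{\rm base}_{2,Q}(\Sigma):=\frac{\sqrt\pi}{\gamma^{1/2}}+\frac{3\sqrt\pi\,(2K+1)}{2(K+2)\gamma^{5/2}}S_2+\frac{105\sqrt\pi}{8K(K+2)\gamma^{9/2}}(S_2^2+2S_4). \tag{3}$$

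*If $B_{2,P}<\infty$ and $I_M$ is as in (2), then*

$$\mathcal E_M(P,Q_\Sigma)\le2C\,M^{-4/(K-1)}\big[B_{2,P}+B^{\rm base}_{2,Q}(\Sigma)\big]. \tag{4}$$

*The error is therefore at most $\varepsilon>0$ once $M\ge\big\lceil2C\big(B_{2,P}+B^{\rm base}_{2,Q}(\Sigma)\big)/\varepsilon\big\rceil^{(K-1)/4}$.*

### 3.1 The Sobolev norm of an exponential

**Lemma 2 (Exponential Bound).** *Every smooth real function $u$ on the sphere satisfies*

$$\|e^u\|_{H^2}^2\le e^{2\max u}\big(1+2\,\mathbb E(\Delta u)^2+2\,\mathbb E|\nabla u|^4\big).$$

*Proof.* The chain rule gives $\Delta e^u=ye^u$ with $y=\Delta u+|\nabla u|^2$, and $\mathbb Ey\ge0$ because $\mathbb E\Delta u=0$. By (1),

$$\|e^u\|_{H^2}^2=\mathbb E\big[e^{2u}(1-y)^2\big]\le e^{2\max u}\,\mathbb E(1-y)^2\le e^{2\max u}(1+\mathbb Ey^2).$$

Finally, $y^2\le2(\Delta u)^2+2|\nabla u|^4$. $\square$

### 3.2 The Gaussian target

We use two classical facts about a symmetric matrix $A$:

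$$\Delta(a^\top Aa)=2\operatorname{tr}A-2K\,a^\top Aa,\qquad \mathbb E(a^\top Aa)^2=\frac{(\operatorname{tr}A)^2+2\operatorname{tr}(A^2)}{K(K+2)}. \tag{5}$$

The first is the Euclidean Laplacian of $x^\top Ax$ written in polar coordinates. For the second, write a standard Gaussian vector as $G=|G|a$, with independent factors. Then $\mathbb E|G|^4=K(K+2)$, and diagonalizing $A$ shows that $G^\top AG$ has mean $\operatorname{tr}A$ and variance $2\operatorname{tr}(A^2)$.

*Proof of Theorem 1.* We have $T_t=e^u$ with $u=-\frac{t^2}{2}(1+a^\top\Sigma_0a)$. Since $\operatorname{tr}\Sigma_0=0$, and a tangential gradient is no longer than the Euclidean gradient,

$$2\max u=-\lambda_{\min}(\Sigma)\,t^2,\qquad \Delta u=Kt^2\,a^\top\Sigma_0a,\qquad |\nabla u|^2\le t^4\,a^\top\Sigma_0^2a.$$

Apply Lemma 2, and then (5) with $A=\Sigma_0$ and $A=\Sigma_0^2$:

$$w(t)\|T_t\|_{H^2}^2\le e^{-\gamma t^2}\left[1+\frac{4KS_2}{K+2}\,t^4+\frac{2(S_2^2+2S_4)}{K(K+2)}\,t^8\right].$$

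The integrals of $1,t^4,t^8$ against $e^{-\gamma t^2}$ are $\sqrt\pi\gamma^{-1/2}$, $\frac34\sqrt\pi\gamma^{-5/2}$ and $\frac{105}{16}\sqrt\pi\gamma^{-9/2}$. This proves (3), even with $2K$ in place of $2K+1$.

Substituting $\|g_t\|_{H^2}^2\le2\|\varphi_t\|_{H^2}^2+2\|T_t\|_{H^2}^2$ into (2) gives (4). Solving for $M$ gives the last claim. $\square$

### 3.3 An exact target factor

The proof above avoids the exact tangential gradient. If one does compute it, an integration by parts gives an exact formula with nonnegative terms.

**Proposition 3 (Exact Target Factor).** *Let $v=\rho^2+a^\top\Sigma a$ and $s=a^\top\Sigma_0^2a-(a^\top\Sigma_0a)^2$. Then*

$$B_{2,Q}(\Sigma)=\sqrt\pi\;\mathbb E\left[\frac1{v^{1/2}}+\frac{3(K+1)\,s}{2\,v^{5/2}}+\frac{105\,s^2}{16\,v^{9/2}}\right].$$

*Hence (3) holds with $2K+1$ replaced by $K+1$ and $105/8$ replaced by $105/16$.*

*Proof.* With $u$ as above, $|\nabla u|^2=t^4s$ and $\nabla\Delta u=-2K\nabla u$. Thus

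$$\operatorname{div}(e^{2u}\Delta u\,\nabla u)=e^{2u}\big[(\Delta u)^2+2\Delta u\,|\nabla u|^2-2K|\nabla u|^2\big].$$

This function has mean zero. Subtracting it from the integrand of $\|T_t\|_{H^2}^2=\mathbb E\,e^{2u}[1+2|\nabla u|^2+(\Delta u+|\nabla u|^2)^2]$ leaves

$$\|T_t\|_{H^2}^2=\mathbb E\,e^{2u}\big[1+2(K+1)t^4s+t^8s^2\big].$$

Integrate against $w$ to obtain the formula. For the bound, use $v\ge\gamma$ and $0\le s\le a^\top\Sigma_0^2a$ together with (5), which also gives $\mathbb Es=S_2/(K+2)$. $\square$

## 4 The interpolation inequality

Raza attributes (2) to the spherical interpolation analysis of Balestriero & LeCun (2025) and states it without a restriction on $K$. However, the $H^2$ norm on $\mathbb S^{K-1}$ controls point values only when $K\le4$. The next two results address this point.

For $U\in O(K)$, let $I_M^Uf=(I_M(f\circ U))\circ U^{-1}$. This operator interpolates at the rotated directions $Ua_m$.

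**Proposition 4 (Validity of the Interpolation Inequality).** *On every quasi-uniform set there is a linear interpolation operator $I_M$, with values in spherical polynomials of degree $O(M^{1/(K-1)})$, that has the following properties. All constants depend only on $K$ and $\beta$.*

*(a) If $K\le4$, then (2) holds for all $\Sigma$, $\rho$ and $P$ with $B_{2,P}<\infty$.*

*(b) For every $K$, the same holds when $\mathcal E_M$ is replaced by the mean error of $I_M^U$ over a Haar-distributed $U$.*

For these operators, (4) is therefore unconditional when $K\le4$. In every dimension it holds in expectation, and hence for some rotation, which may depend on $P$, $\Sigma$ and $\rho$.

**Proposition 5 (Fixed Directions in High Dimension).** *Let $K\ge5$ and $\Sigma=I_K$. For any directions and any linear interpolation operator $I_M$ on them,*

$$\sup_{\rho>0}\ \sup_{P:\,B_{2,P}<\infty}\ \frac{\mathcal E_M(P,Q_\Sigma)}{B_{2,P}+B^{\rm base}_{2,Q}(\Sigma)}=\infty.$$

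For $K\ge5$, then, no constant $C(K,2)$ makes (4) true for all $P$ and $\rho$ on a fixed set of directions. Appendix A proves both propositions.

## 5 Discussion and limitations

The original proof is already elementary, and the simplification lies in the computations removed. That proof derives exact formulas for $\nabla T_t$ and $\Delta T_t$ using the tangent projector and the quartic $s$. It assembles three Sobolev terms, evaluates $\mathbb Es$, and merges the gradient and Laplacian contributions. Our proof replaces these steps by the sign condition $\mathbb Ey\ge0$. Lemma 2 uses nothing about Gaussians and holds unchanged on any closed Riemannian manifold with normalized volume.

The target bound (3) is unconditional in every dimension. The error bound (4) rests on (2), as it does in the original. We do not claim that (2) is automatic for $K\ge5$, since Proposition 5 refutes that reading. The counterexample lets $\rho$ tend to zero, so it does not address constants that may depend on $\rho$. None of our results concerns the number of directions needed in stochastic training.

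## 6 Conclusion

The anisotropic finite-direction bound follows from a general inequality for exponentials and the mean square of a quadratic form. Its interpolation hypothesis can be met deterministically up to $K=4$, and by a random rotation in every dimension.

## A Proofs

### A.1 Proof of Proposition 4

*Proof.* Implied constants depend only on $K$ and $\beta$. Let $d=K-1$ and $k=\max\{2,\lfloor d/2\rfloor+1\}$, so that $k>d/2$, and $k=2$ when $K\le4$. Put $\|f\|_j=\|(1-\Delta)^{j/2}f\|_{L^2}$. For integer $j\ge0$, this norm is equivalent to $\sum_{i\le j}\|\nabla^if\|_{L^2}$ (Triebel, 1992, Section 7.4.5).

Let $\Pi_L$ be the orthogonal projection onto the eigenspaces of $1-\Delta$ with eigenvalue at most $L^2$. Its range $\mathcal P_L$ consists of polynomials of degree at most $L$. Parseval's identity gives

$$\|p\|_j\le L^j\|p\|_0\quad(p\in\mathcal P_L),\qquad \|f-\Pi_Lf\|_j\le L^{j-i}\|f\|_i\quad(j\le i). \tag{6}$$

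*Sampling.* The Voronoi cell $V_m$ of $a_m$ has normalized measure $\omega_m\asymp h^d$. For data $y\in\mathbb C^M$, set $|y|_X^2=\sum_m\omega_m|y_m|^2$. We regard a continuous function as data through its values at the nodes. For $f\in H^k$,

$$\big|\,|f|_X-\|f\|_0\big|\le\Big(\sum_m\int_{V_m}|f-f(a_m)|^2\Big)^{1/2}\lesssim\sum_{j=1}^kh^j\|f\|_j. \tag{7}$$

The first step is the triangle inequality. For the second, the Sobolev and Poincaré inequalities on the unit ball of $\mathbb R^d$ give $\sup|F-F(0)|\lesssim\sum_{j=1}^k\|D^jF\|_{L^2}$. If $\beta h\le1$, rescale this in normal coordinates to the cap $D_m\supset V_m$ of radius $\beta h$ around $a_m$:

$$\int_{V_m}|f-f(a_m)|^2\lesssim\sum_{j=1}^kh^{2j}\int_{D_m}|\nabla^jf|^2.$$

Separation bounds the overlap of these caps, so summing proves (7). If $\beta h>1$, then $h\asymp1$, and (7) follows from $\sup|f|\lesssim\|f\|_k$.

*Least squares.* Take $\ell=c/h$ with $0<c\le1$ small. By (6) and (7), $\|p\|_0\le2|p|_X$ on $\mathcal P_\ell$. The least-squares fit $\Lambda y\in\mathcal P_\ell$ in the norm $|\cdot|_X$ is therefore unique and reproduces $\mathcal P_\ell$. It satisfies $\|\Lambda y\|_0\le2|y|_X$ and $|y-\Lambda y|_X\le|y|_X$.

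*Interpolation.* Let $\chi_m$ be a fixed smooth bump rescaled to the open cap of radius $h/(2\beta)$ around $a_m$, with $\chi_m(a_m)=1$. These caps are disjoint. Hence $Jy=\sum_my_m\chi_m$ interpolates $y$, and $\|Jy\|_j\lesssim h^{-j}|y|_X$ for $0\le j\le k+1$. For $L=b/h$ with $b\ge1$, applying (7) and (6) to $Jy-\Pi_LJy$ gives

$$|y-\Pi_LJy|_X\lesssim\sum_{j=0}^kh^jL^{j-k-1}h^{-k-1}|y|_X\lesssim b^{-1}|y|_X.$$

Fix $b$ so large that the left side is at most $\frac12|y|_X$. The map $W$ sending $y$ to the nodal values of $\Pi_LJy$ then has an inverse of norm at most $2$. Thus $\Gamma y=\Pi_LJW^{-1}y$ interpolates $y$ and satisfies $\|\Gamma y\|_0\lesssim|y|_X$. Define

$$I_Mf=\Lambda f+\Gamma(f-\Lambda f)\in\mathcal P_L.$$

This operator interpolates, reproduces $\mathcal P_\ell$, and satisfies $\|I_Mf\|_0\lesssim|f|_X$.

*Error.* For continuous $f\in H^2$, put $e=f-\Pi_\ell f$. Then

$$\|f-I_Mf\|_0^2=\|e-I_Me\|_0^2\lesssim\|e\|_0^2+|e|_X^2,\qquad \|e\|_j\lesssim h^{2-j}\|f\|_2\quad(0\le j\le2). \tag{8}$$

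If $K\le4$, then (7) gives $|e|_X\lesssim h^2\|f\|_2$, so $\|f-I_Mf\|_0^2\lesssim h^4\|f\|_2^2$.

For general $K$, apply (8) to $f\circ U$. The projection $\Pi_\ell$ commutes with rotations, and each $Ua_m$ is uniform, so $\mathbb E_U|e\circ U|_X^2=\|e\|_0^2$. Hence $\mathbb E_U\|f-I_M^Uf\|_0^2\lesssim h^4\|f\|_2^2$.

The function $g_t$ is continuous and lies in $H^2$ for almost every $t$. Taking $f=g_t$ and integrating against $w$ proves (a) and (b). $\square$

### A.2 Proof of Proposition 5

*Proof.* Put $x(a)=1-(a^\top a_1)^2$ and $F_\tau=e^{-\tau^2x/2}$. The distribution $P_R=\mathcal N(0,R^2(I_K-a_1a_1^\top))$ has $\varphi_t=F_{R|t|}$. Since $|\Delta x|\le2K$ and $|\nabla x|^2=4x(1-x)$,

$$|(1-\Delta)F_\tau|\le(1+K\tau^2+\tau^4x)e^{-\tau^2x/2}\lesssim(1+\tau^2)e^{-\tau^2x/4}.$$

Integration in the polar angle $\theta$, with $x=\sin^2\theta$, gives

$$\|F_\tau\|_{H^2}^2\lesssim(1+\tau)^4\int_0^{\pi/2}e^{-\tau^2\sin^2\theta/2}\sin^{K-2}\theta\,d\theta\lesssim(1+\tau)^{5-K}\le1.$$

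Fix $\rho$. The functions $(t,a)\mapsto F_{R|t|}(a)$ are thus bounded in the Hilbert space $\mathcal H=L^2(w\,dt;H^2)$. By dominated convergence they tend to zero in $L^2(w\,dt;L^2)$ as $R\to\infty$, so they tend to zero weakly in $\mathcal H$. By Mazur's lemma, convex combinations of the tails of a weakly null sequence can be chosen to tend to zero in norm. There are therefore finite mixtures $P^{(n)}$ of the distributions $P_R$ with $R\ge n$ such that $B_{2,P^{(n)}}\to0$.

The directional characteristic function of $P^{(n)}$ equals $1$ at $\pm a_1$ and lies between $0$ and $F_{n|t|}$. For $t\ne0$, it therefore converges pointwise to the indicator of $\{\pm a_1\}$. Set

$$\psi=\sum_{m:\,a_m=\pm a_1}\xi_m,\qquad \eta=I_M1-1.$$

Neither function depends on $\rho$. Also $\|\psi\|_{L^2}>0$, because $\psi$ is continuous and $\psi(a_1)=1$. For $t\ne0$, we have $g_t-I_Mg_t\to e^{-t^2/2}\eta-\psi$ in $L^2$. Fatou's lemma yields

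$$\liminf_{n\to\infty}\mathcal E_M(P^{(n)},Q_{I_K})\ge\int_{\mathbb R}w(t)\Big(\tfrac12\|\psi\|_{L^2}^2-e^{-t^2}\|\eta\|_{L^2}^2\Big)dt\ge\frac{\sqrt\pi}{2\rho}\|\psi\|_{L^2}^2-\sqrt\pi\,\|\eta\|_{L^2}^2.$$

Meanwhile $B_{2,P^{(n)}}+B^{\rm base}_{2,Q}(I_K)\to\sqrt{\pi/(1+\rho^2)}\le\sqrt\pi$. Letting $\rho\to0$ makes the ratio arbitrarily large. $\square$
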